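# The Price of Permanent Elimination in Fixed-Budget Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget identification of the best action in a depth-2 max–min tree with $K$ actions and $L$ noisy leaves per action. Li, Nguyen and Jun gave a Successive Rejects algorithm whose complexity charges for all $KL$ leaves, and a lower bound that charges for only $K+L-2$. We show that, for every array of gaps, no elimination algorithm improves their exponent by more than a logarithmic factor. We then determine what is gained when elimination may be restarted. For every instance and every number $p$ of passes, we identify an explicit complexity $H^{(p)}$, prove a lower bound for all $p$-pass algorithms, and match it up to logarithmic factors with an algorithm that knows nothing about the gaps. For $\varepsilon$-good identification and fixed $p$, the optimal worst-case error exponent is $\Theta\big(\varepsilon^2/(K+LK^{1/p})\big)$, and it is attained without knowing $\varepsilon$. On a $K\times K$ tree, one restart therefore gains a factor $\sqrt K$, and $\Theta(\log K/\log\log K)$ passes are necessary and sufficient to come within a polylogarithmic factor of unrestricted search.

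## 1 Introduction

A planner using Monte Carlo Tree Search (MCTS) must choose a move after a limited number of noisy simulations. In the depth-2 model [8], action $i$ has $L$ replies with unknown mean payoffs $\mu_{i,j}$, and its value is $\min_j\mu_{i,j}$. The learner draws $T$ samples and then names an action of largest, or nearly largest, value.

Li, Nguyen and Jun [14] adapted Successive Rejects [3] to this problem. Their error probability is at most $\exp(-\tilde\Omega(T/H))$, where $H$ sums the inverse squared gaps of all leaves. Their lower bound involves only the optimal subtree and one leaf of each competitor. On a $K\times K$ tree the two complexities can differ by a factor of order $K$, and they leave this gap open.

Their algorithm samples the active leaves equally and never returns to a discarded leaf. For ordinary bandits this design is optimal up to a logarithm. We show that in a tree it has a polynomial cost. Call one run of such an elimination process a *pass*, and allow $p$ passes. We prove three results.

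1. **One pass.** The complexity $H$ is necessary for every array of gaps (Theorem 5). Changing the schedule or the elimination rule of [14] can save at most its logarithmic factor.
2. **Any number of passes.** An explicit quantity $H^{(p)}$ governs $p$-pass algorithms, from above (Theorem 3) and from below (Theorem 6).
3. **Approximate identification.** For fixed $p$, the worst-case complexity of finding an $\varepsilon$-good action is $(K+LK^{1/p})/\varepsilon^2$, up to constants (Corollary 7).

The instance-dependent results concern exact identification and are tight up to logarithmic factors. The results for $\varepsilon>0$ are worst-case. Appendix A discusses earlier work and the ideas we borrow.

## 2 Preliminaries

**Model and indexing.** There are $K\ge2$ subtrees with $L$ leaves each. Put $N=KL$ and $S=\lceil\log_2N\rceil$. Leaf $(i,j)$ returns independent 1-sub-Gaussian rewards with mean $\mu_{i,j}$, and $v_i=\min_j\mu_{i,j}$. For the analysis, label the tree so that $v_1\ge v_2\ge\dots\ge v_K$ and $\mu_{i,1}=v_i$. An algorithm draws at most $T$ samples and outputs a subtree $\hat i_T$. Subtree $i$ is $\varepsilon$-good if $v_i\ge v_1-\varepsilon$.

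**Gap quantities.** Whenever gaps are used, we assume $v_1>v_2$. As in [14], let
$$\Delta_{1,j}=\mu_{1,j}-v_2,\qquad \Delta_{i,j}=\max\{v_1,\mu_{i,j}\}-v_i\quad(i\ne1).$$
The *root gap* of subtree $i$ is $\Delta_i=\Delta_{i,1}$. These satisfy
$$\Delta_1=\Delta_2\le\Delta_i\le\Delta_{i,j}\le\Delta_i+\mu_{i,j}-v_i. \tag{1}$$
The *cost* of subtree $i$ is $h_i=\sum_j\Delta_{i,j}^{-2}$. Write $h_{(1)}\ge\dots\ge h_{(K)}$ for the sorted costs, and set
$$H=\sum_ih_i,\qquad H_{\rm root}=\sum_i\Delta_i^{-2}.$$
The lower-bound complexity of [14] is within a factor 3 of $H_{\rm root}+h_1$.

**Definition 1 (passes).** A *sweep* draws one sample from each leaf of an active set. A *pass* is a sequence of sweeps in which each active set is contained in the previous one. A *$p$-pass algorithm* makes at most $p$ passes. Its active sets, pass lengths and output may depend arbitrarily on earlier observations and on internal randomness.

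Successive Rejects, Sequential Halving [10], Successive Accepts and Rejects [4], Maximin-Racing [8] and the algorithm of [14] all make one pass. Every algorithm is a $T$-pass algorithm.

**Definition 2 (complexity).** Let
$$\Psi_p=\max_{K\ge k_1\ge\dots\ge k_p\ge k_{p+1}=1}\ \min_{1\le q\le p}\ \frac{k_q\,h_{(k_q)}}{k_{q+1}},\qquad H^{(p)}=H_{\rm root}+\Psi_p,$$
where the $k_q$ are integers.

The $q$-th ratio measures the difficulty of reducing $k_q$ unresolved subtrees to $k_{q+1}$ in one pass. Some ratio $k_q/k_{q+1}$ is at most $K^{1/p}$, and $kh_{(k)}\le\Psi_1\le H$ for all $k$. Hence
$$h_{(1)}\le\Psi_p\le\min\{H,\,K^{1/p}h_{(1)}\},\qquad \Psi_1\ge H/\log(eK). \tag{2}$$
If all gaps equal $\Delta$, the choice $k_q=\lfloor K^{1/p}\rfloor^{p+1-q}$ gives
$$\frac{K+LK^{1/p}}{2\Delta^2}\le H^{(p)}\le\frac{K+LK^{1/p}}{\Delta^2}. \tag{3}$$

## 3 Restarted elimination for MCTS

### 3.1 From rejecting leaves to collecting witnesses

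One low leaf, a *witness*, is enough to refute a bad subtree. Checking a witness is cheap, but finding one requires sampling the whole subtree. With one pass, every search must succeed. With several passes, a few failed searches can be repaired later, and many simultaneous failures are very unlikely.

Algorithm 1 runs two processes together. A search keeps a set $O_i$ of *open* leaves in each subtree and records witnesses in a list $W_i$. A race ranks the subtrees by their witnesses and produces shortlists for the next pass.

The search cannot measure gaps against the empirical leader, because a single subtree that has lost its minimizer could then distort every gap. It compares subtrees in pairs instead. If $x_{i,1}\le x_{i,2}\le\cdots$ are the empirical means of the open leaves of subtree $i$, define
$$g_r(i\mid i')=\max\{x_{i,r},x_{i',1}\}-x_{i,1}.$$
This is the empirical gap of the $r$-th leaf of $i$, computed as though $i'$ were optimal. Say that $i'$ *beats* $i$ at rank $r$ if $g_r(i'\mid i)\le g_r(i\mid i')$. In particular, every subtree beats itself.

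**Algorithm 1 (Restarted Elimination).** The inputs are $T$ and $p\le S$. Set $B=T/(33pS^3)$ and $\mathcal D=\{1,2,4,\dots,2^S\}$. Start with $W_i=\emptyset$ for all $i$ and $P_b=[K]$ for all $b\in\mathcal D$. Sorting ties are broken by a fixed rule.

At the start of each pass, set $O_i=[L]$ for all $i$ and $R_{2^S}=[K]$. Then run the stages $a=2^S,2^{S-1},\dots,2$:

1. **Sample.** Sweep all open leaves, and all witnesses of subtrees in $R_a$, until this pass has made $n_a=\lfloor B/a\rfloor$ sweeps. Compute empirical means from this pass only.
2. **Record.** For each $i$ with $O_i\neq\emptyset$, add its empirically lowest open leaf to $W_i$.
3. **Race.** Score each $i\in R_a$ by the smallest empirical mean in $W_i$. Let $R_{a/2}$ consist of the $\min\{a/2,|R_a|\}$ highest scorers.
4. **Close.** For each $(b,r)\in\mathcal D^2$, hold a tournament among the subtrees $i\in P_b$ with $|O_i|\ge r$. Each player beaten at rank $r$ by fewer than $a/r$ players marks its $\min\{2r,|O_i|\}$ empirically lowest open leaves. Then close all unmarked leaves.

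At the end of a pass, set $P_b=R_b$ for all $b$. After pass $p$, output the member of $R_1$.

### 3.2 Instance-dependent performance guarantee

**Theorem 3.** There are universal constants $c,C>0$ such that the following holds. If $1\le p\le S$ and $T\ge Cp(N+H)S^5$, then Algorithm 1 is a $p$-pass algorithm with budget $T$, and
$$\mathbb P(\hat i_T\ne1)\le2p\exp\Big(-\frac{c\,T}{p\,S^4\,H^{(p)}}\Big).$$

Up to logarithms, the condition on $T$ is the one under which the bound of [14] is nontrivial.

**An $\varepsilon$-agnostic worst-case guarantee.** A fixed schedule removes the logarithms from the worst-case exponent.

**Algorithm 2.** Let $k_q=\lceil K^{(p+1-q)/p}\rceil$, and start with all subtrees as candidates. In pass $q$:

1. Sweep all leaves of the $k_q$ candidates $\lfloor T/(2pk_qL)\rfloor$ times.
2. Keep the empirically lowest leaf of each candidate, and sweep these leaves $\lfloor T/(2pK)\rfloor$ more times.
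3. Retain the $k_{q+1}$ candidates with the highest averages in step 2.

Output the last remaining candidate.

**Theorem 4.** Let $T\ge2pN$. For every instance and every $\varepsilon>0$ with $\varepsilon^2T\ge256p^3N\log(2N)$, Algorithm 2 satisfies
$$\mathbb P(\hat i_T\text{ is not }\varepsilon\text{-good})\le2p\exp\Big(-\frac{\varepsilon^2T}{512p^3(K+LK^{1/p})}\Big).$$

### 3.3 Proof roadmap

Definition 2 yields integers $K=f_0\ge f_1\ge\dots\ge f_p=0$, where $f_q$ is the number of failed searches that pass $q$ can tolerate. A failed search changes each tournament count by at most one, so it does not cause other searches to fail (Lemma 10). The race then confines the unresolved subtrees to a shortlist of size $O(f_q)$ (Lemma 11). The algorithm does not need to know $f_q$, because it serves all shortlist sizes at once. The proofs are in Appendices B and C.

## 4 Lower bounds for $p$-pass algorithms

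All hard instances below have Gaussian rewards of variance one. We begin with one pass.

**Theorem 5.** For every instance $\nu$ and every one-pass algorithm with budget $T$, there is an instance $\nu'$ such that $\Delta_{i,j}(\nu')\ge\Delta_{i,j}(\nu)$ at every leaf and
$$\mathbb P_{\nu'}(\text{error})\ge\frac1{16}\exp\Big(-\frac{32\,T}{H(\nu)}\Big).$$

**The comparison class.** Let $\mathcal P(\nu)$ be the set of unit-variance Gaussian instances whose subtrees can be matched one-to-one with those of $\nu$ so that no root gap decreases and no cost increases. Every $\nu'\in\mathcal P(\nu)$ has $H(\nu')\le H(\nu)$ and $H^{(p)}(\nu')\le H^{(p)}(\nu)$. The bound of Theorem 3 for $\nu$ therefore holds throughout $\mathcal P(\nu)$.

**Theorem 6.** For every instance $\nu$, every $p\ge1$ and every $p$-pass algorithm with budget $T$, some $\nu'\in\mathcal P(\nu)$ satisfies
$$\mathbb P_{\nu'}(\text{error})\ge\frac14\exp\Big(-16\,\frac{pT+H(\nu)\log N}{H^{(p)}(\nu)}\Big).$$

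For $p\le S$, Theorems 3 and 6 determine the optimal $p$-pass exponent on $\mathcal P(\nu)$ up to a factor $O(p^2S^4)$. By (2) and Lemma 13 below, $S$ passes are already within a polylogarithmic factor of unrestricted algorithms.

**Corollary 7.** Let $e_p(T,\varepsilon)$ be the minimax probability of returning a subtree that is not $\varepsilon$-good, over $p$-pass algorithms that may know $\varepsilon$. As $T\to\infty$, every limit point of $-T^{-1}\log e_p(T,\varepsilon)$ lies between
$$\frac{1}{512p^3}\cdot\frac{\varepsilon^2}{K+LK^{1/p}}\qquad\text{and}\qquad128p\cdot\frac{\varepsilon^2}{K+LK^{1/p}}.$$

*Proof.* The first bound is Theorem 4. For the second, apply Theorem 6 and (3) to an instance $\nu$ whose gaps all equal $2\varepsilon$. Throughout $\mathcal P(\nu)$, only the optimal subtree is $\varepsilon$-good. ∎

For $K=L$, the exponent is $\varepsilon^2K^{-1-1/p}$ up to powers of $p$. By Lemma 13 and Theorem 4 with $p=S$, the unrestricted exponent is $\varepsilon^2/K$ up to logarithms. Coming within a polylogarithmic factor of it thus takes $\Theta(\log K/\log\log K)$ passes.

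**Connection to ordinary bandits ($L=1$).** Here $H_{\rm root}=H$, so $H\le H^{(p)}\le2H$ for all $p$. The hierarchy comes entirely from the max–min structure.

**Proof strategy.** We run the algorithm against an environment whose means change over time. Each subtree displays one low leaf. When the algorithm discards a lightly sampled leaf, the environment moves the low value there. Equal-rate sampling makes this cheap: the old low leaf has been sampled in this pass no more often than the discarded one. At the end, all but a few observations were drawn from a single fixed instance on which the output is wrong. Appendix D gives the details.

## 5 Conclusions

The all-leaves complexity of [14] is the true complexity of permanent elimination. With $p$ passes it falls to $H^{(p)}$, and up to logarithms no further. Three questions remain open here: the exact dependence on $p$ and $\log N$, an $\varepsilon$-agnostic version of Theorem 3 with gaps truncated at $\varepsilon$, and the corresponding hierarchy for deeper trees.

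## Appendix A: Related Work

**Max–min identification.** The model is due to Garivier, Kaufmann and Koolen [8], and [11] treats deeper trees. Both work with fixed confidence. The closest paper is [14], whose gaps we use. In robust ranking and selection, Li, Wan and Hong [15] give sequential fixed-budget procedures that concentrate on about $K+L$ leaves, so the value of additive allocations was already known. Applying halving recursively within a tree goes back to Cazenave [6]. We know of no earlier bounds in terms of the number of passes.

**Restricted algorithms.** Hassidim, Kupfer and Singer [9] prove a lower bound for elimination algorithms in ordinary bandits, where the issue is the leading constant. Trade-offs with the number of batches or communication rounds appear in [2, 17]. A batch is a special case of a pass, so Theorem 6 also applies to $p$-batch algorithms. A pass, however, may adapt after every sweep.

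**Techniques.** Paying for many simultaneous deviations is the source of the accelerated rates in [18], and our upper bounds use the same idea. Lemma 13 combines the flipping argument of [5, 14] with the hidden low arm in Degenne's positivity example [7]. Reward laws that change during a run are used for lower bounds in [1, 12, 16]. The ingredients we add are the relocation of a witness to a discarded leaf, its iteration over passes, and the pairwise closing rule.

## Appendix B: Proof of Theorem 3

**Lemma 8.** Algorithm 1 makes at most $p$ passes and draws at most $T$ samples.

*Proof.* Within a pass, the sets $O_i$ and $R_a$ shrink, and each new witness is an open leaf. So the active sets are nested.

Suppose $n\ge1$ players mark leaves in a tournament $(b,r)$ at stage $a$. Each beats itself, and in each pair at least one beats the other. Hence $n(n+1)/2<na/r$, so $n<2a/r$ and fewer than $4a$ leaves are marked.

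The first stage has $N\le a$ open leaves. A later stage $a$ inherits its open leaves from stage $2a$, so it has at most $8a(S+1)^2$. Each subtree has at most $pS$ witnesses, and $|R_a|\le a$. Stage $a$ therefore has at most $33S^2a$ active leaves and costs at most $33S^2B$ samples. There are $pS$ stages. ∎

Let $G(k)=\max_{k'\le k}k'h_{(k')}$, with $G(0)=0$. Define
$$f_0=K,\qquad f_q=\Big\lfloor\frac{G(f_{q-1})}{2\Psi_p}\Big\rfloor,\qquad\Gamma=32\log(eK)\,\Psi_p,\qquad M_q=\Gamma(f_q+1).$$
By (2), $f_q\le f_{q-1}/2$ and $M_q\le48H\log(eK)$.

**Lemma 9.** $f_p=0$.

*Proof.* Suppose $f_p\ge1$. For $q\le p$, let $k_q\le f_{q-1}$ attain $G(f_{q-1})$, and put $k_{p+1}=1$. Then
$$k_{q+1}\le f_q\le \frac{k_qh_{(k_q)}}{2\Psi_p}\le k_q.$$
This sequence is admissible in Definition 2 and has value at least $2\Psi_p$, a contradiction. ∎

### B.1 The good event

Give each leaf an independent stream of samples for each pass. The *error* of a leaf at stage $a$ is the absolute difference between its mean and the average of the first $n_a$ entries of the current stream. This is defined whether or not the leaf is active. In pass $q$, put
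$$\sigma_a=\sqrt{\frac a{32H_{\rm root}}},\qquad\rho_a=\sqrt{\frac a{200M_q}}.$$
A subtree is *lucky* in pass $q$ if all its leaves have error at most $\rho_a/16$ at every stage $a$. Let $\mathcal E$ be the event that in every pass $q$:

* every error at every stage $a$ is below $\sigma_a/4$;
* at most $f_q$ subtrees are unlucky.

For large $C$ we have $B\ge2^S$, so $n_a\ge B/(2a)$. Luck is independent across subtrees. The sub-Gaussian tail bound and a union bound over sets of $f_q+1$ subtrees give, for a universal $c_0>0$,
$$\mathbb P(\mathcal E^c)\le2pSN\,e^{-c_0B/H_{\rm root}}+\sum_{q=1}^p\big(2SN\,e^{-c_0B/M_q}\big)^{f_q+1}.$$
The hypothesis gives $B\ge CHS^2/33$. For large $C$, both $c_0B/H_{\rm root}$ and $c_0B/M_q$ therefore exceed $2\log(2SN)$. Hence
$$\mathbb P(\mathcal E^c)\le p\,e^{-c_0B/(2H_{\rm root})}+p\,e^{-c_0B/(2\Gamma)}. \tag{4}$$
We work on $\mathcal E$ for the rest of this appendix.

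### B.2 Analysis of the search

Consider a pass $q$ with $f_{q-1}\ge1$. Let $b$ be the least element of $\mathcal D$ that is at least $8f_{q-1}$, or $b=2^S$ if there is none. Let $\mathcal C_q$ be the shortlist $P_b$ used in this pass. Then $|\mathcal C_q|\le16f_{q-1}$, so
$$\sum_{i\in\mathcal C_q}h_i\le16\sum_{k\le f_{q-1}}h_{(k)}\le16\log(eK)\,G(f_{q-1})\le M_q. \tag{5}$$

**Lemma 10.** If $i\in\mathcal C_q$ is lucky and its minimizer $(i,1)$ is closed at stage $a$, then $\Delta_i>\rho_a$.

*Proof.* We use induction over the stages of the pass.

First consider any lucky $i'\in\mathcal C_q$ that has open leaves at the start of the current stage. Let $o_{i'}$ be their smallest true mean. We claim that
$$o_{i'}\le v_{i'}+\Delta_{i'}/2. \tag{6}$$
This is clear if $(i',1)$ is open. Otherwise that leaf was closed at an earlier stage $a'$, and $\rho_{a'}<\Delta_{i'}$ by induction. A closing step that leaves $O_{i'}$ nonempty keeps the empirically lowest leaf. At stage $a''$ it therefore raises $o_{i'}$ by at most $\rho_{a''}/8$. These increases sum to at most $\rho_{a'}/(8(1-2^{-1/2}))<\rho_{a'}/2$, which proves (6).

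Now suppose $(i,1)$ is open and $\Delta_i\le\rho:=\rho_a$. We show that this leaf is marked. Choose $r\in\mathcal D$ so that its empirical rank in $O_i$ lies in $[r,2r)$. Then
$$x_{i,r}\le v_i+\rho/16,\qquad x_{i,1}\ge v_i-\rho/16\ge v_1-17\rho/16.$$
Let $i'$ be a lucky player in tournament $(b,r)$. By (6) and $\Delta_1\le\rho$, we have $x_{i',1}\le v_1+\rho/2+\rho/16$. Thus $g_r(i\mid i')\le13\rho/8$.

If $i'$ beats $i$, then also $g_r(i'\mid i)\le13\rho/8$. This has two consequences.

* We have $o_{i'}\ge x_{i,1}-13\rho/8-\rho/16\ge v_1-11\rho/4$. For $i'\ne1$, (6) then gives $\Delta_{i'}\le11\rho/2$. For $i'=1$ this bound holds because $\Delta_1\le\rho$.
* The $r$ empirically lowest open leaves of $i'$ have true means at most $o_{i'}+7\rho/4$.

By (1) and (6), each of these $r$ leaves has gap at most $\frac32\Delta_{i'}+\frac74\rho\le10\rho$. Consequently
$$h_{i'}\ge\frac r{100\rho^2}=\frac{2rM_q}a. \tag{7}$$
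By (5), at most $a/(2r)$ lucky players beat $i$.

Since $i$ beats itself, (7) also applies to $i$. Together with $h_i\le\Gamma=M_q/(f_q+1)$, this gives $f_q+1\le a/(2r)$. So fewer than $a/(2r)$ players are unlucky.

In total, fewer than $a/r$ players beat $i$, and $(i,1)$ is marked. ∎

### B.3 Analysis of the race

Let $u_i$ be the smallest true mean in $W_i$. It never increases, and it is always at least $v_i$.

**Lemma 11.** For every pass $q$ and every stage $a\ge8f_q$:

1. at the race step, at most $a/2$ of the $K$ subtrees have $u_i>v_1-\sigma_a$;
2. from that step on, every subtree outside this pass's $R_{a/2}$ has $u_i<v_1-\sigma_a/2$.

*Proof.* Within a pass, part 1 implies part 2. Indeed, suppose $i$ is dropped at a stage $a'\ge a$ while $u_i\ge v_1-\sigma_{a'}/2$. Each score differs from the corresponding $u$-value by less than $\sigma_{a'}/4$. So $i$ and the $a'/2$ retained subtrees all have $u$-values above $v_1-\sigma_{a'}$, contradicting part 1.

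We prove part 1 by induction on $q$. If $q\ge2$ and $a\ge8f_{q-1}$, it follows from the previous pass, since no $u_i$ increases. Otherwise $f_{q-1}\ge1$, so $\mathcal C_q$ is defined. We count the subtrees with $u_i>v_1-\sigma_a$.

*Subtrees outside $\mathcal C_q$.* If there are any, then $q\ge2$ and $\mathcal C_q$ is the previous pass's $R_b$, with $a<8f_{q-1}\le b<2^S$. In particular $a\le b/2$. Part 2 for stage $2b$ of that pass gives $u_i<v_1-\sigma_{2b}/2\le v_1-\sigma_a$. None of them is counted.

*Lucky subtrees $i\ne1$ in $\mathcal C_q$.* If $(i,1)$ is open, the witness just recorded has mean at most $v_i+\sigma_a/2$. If it was closed at stage $a'$, the witness recorded then has mean at most $v_i+\rho_{a'}/8\le v_i+\Delta_i/8$, by Lemma 10. In either case, $i$ is counted only if $\Delta_i<2\sigma_a$. There are at most $4\sigma_a^2H_{\rm root}=a/8$ such subtrees.

Adding subtree 1 and the unlucky subtrees, the count is at most
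$$1+\lfloor a/8\rfloor+f_q\le1+2\lfloor a/8\rfloor\le a/2.\qquad∎$$

**Proof of Theorem 3.** Since $f_p=0$, Lemma 11 applies to stage $a=2$ of the last pass. Since $u_1\ge v_1$, it shows that $R_1=\{1\}$ on $\mathcal E$. Substitute $B=T/(33pS^3)$ and $\Gamma\le64S\Psi_p$ in (4). ∎

## Appendix C: Proof of Theorem 4

Each pass uses at most $T/p$ samples. Put $\eta=\varepsilon/(4p)$, and condition on the past at the start of pass $q$. Call a candidate *unlucky* if one of its leaf averages in step 1 has error above $\eta$.

Suppose fewer than $k_{q+1}$ candidates are unlucky and all averages in step 2 have error at most $\eta$. Let $i^*$ be a best candidate. If $i^*$ is dropped, some retained candidate $i$ is lucky. Its step-2 average is at most $v_i+3\eta$. That average is also at least the one of $i^*$, which is at least $v_{i^*}-\eta$. So the best candidate value falls by at most $4\eta$. If both conditions hold in every pass, the output is $\varepsilon$-good.

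Let $y=\varepsilon^2T/(128p^3k_qL)$. By hypothesis, $y\ge2\log(2N)$. Since $T\ge2pN$, each floor in Algorithm 2 loses at most a factor 2. Candidates are therefore unlucky independently, each with probability at most $2Le^{-y}$. Using $k_q\le2K^{1/p}k_{q+1}$, the first condition fails with probability at most
$$(2Ne^{-y})^{k_{q+1}}\le e^{-k_{q+1}y/2}\le\exp\Big(-\frac{\varepsilon^2T}{512p^3LK^{1/p}}\Big).$$
The second fails with probability at most
$$2K\exp\Big(-\frac{\varepsilon^2T}{128p^3K}\Big)\le\exp\Big(-\frac{\varepsilon^2T}{256p^3K}\Big).$$
Summing over the passes proves the theorem. ∎

## Appendix D: Proofs of Theorems 5 and 6

**Lemma 12.** Fix an algorithm with budget $T$, and let $A_t$ be the leaf it samples at time $t$. Let $\mathbb Q$ be the law of its run when the $t$-th reward is $\mathcal N(m_t,1)$. Here $m_t$ may depend on earlier rewards and on the algorithm's decisions so far. If $\sum_t(m_t-\mu_{A_t})^2\le V$ on an event $E$, then the Gaussian instance with means $\mu$ satisfies
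$$\mathbb P_\mu(E)\ge\mathbb Q(E)^2e^{-V}.$$

*Proof.* Let $Z=d\mathbb Q/d\mathbb P_\mu$ and $\delta_t=m_t-\mu_{A_t}$. Let $\xi_t$ be the $t$-th reward minus $\mu_{A_t}$. Then
$$Z^2e^{-\sum_t\delta_t^2}=\exp\sum_t(2\delta_t\xi_t-2\delta_t^2),$$
which has expectation one under $\mathbb P_\mu$. By Cauchy–Schwarz,
$$\mathbb Q(E)^2\le\mathbb P_\mu(E)\,\mathbb E_\mu[Z^2\mathbf 1_E]\le\mathbb P_\mu(E)\,e^V.\qquad∎$$

We call $\sum_t(m_t-\mu_{A_t})^2$ the *discrepancy* with $\mu$.

### D.1 Warmup: one pass

Fix $\nu$ and $z\in\{1,2\}$. For $i\ne z$ and $j\in[L]$, define three Gaussian instances.

* In $\lambda$, leaf $(z,1)$ has mean 0. Every other leaf $(i',1)$ has mean $-\Delta_{i'}$, and every leaf $(i',j')$ with $j'\ge2$ has mean $\Delta_{i',j'}$.
* The instance $\alpha^i$ is $\lambda$ with the mean of $(i,1)$ changed to $+\Delta_i$.
* The instance $\beta^{i,j}$ is $\alpha^i$ with the mean of $(i,j)$ changed to $-\Delta_{i,j}$.

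Subtree $i$ is optimal in $\alpha^i$, and subtree $z$ is optimal in the other two.

In each instance, 0 lies between the two largest subtree values, endpoints included. By the definition of the gaps, each leaf's gap is then at least the absolute value of its mean. The two largest values also differ by at least $\Delta_1=\Delta_z$, which bounds the gap of $(z,1)$. So every leaf has a gap at least as large as in $\nu$, and all these instances belong to $\mathcal P(\nu)$.

Write $N_{i,j}$ for the number of samples drawn from leaf $(i,j)$.

**Lemma 13.** Every algorithm with budget $T$ has error probability at least $\frac14\exp(-4T/H_{\rm root})$ on some member of $\mathcal P(\nu)$. The same holds with $\frac14\exp(-2T/h_{(1)})$.

*Proof.* Take two instances with different optimal subtrees. By the Bretagnolle–Huber inequality, one of the two error probabilities is at least $\frac14e^{-\mathrm{KL}}$. By the divergence decomposition, if they differ by $x$ at a single leaf $(i,j)$, then $\mathrm{KL}=x^2\,\mathbb E N_{i,j}/2$ [13, Theorem 14.2 and Lemma 15.1].

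Since $\sum_{i\ne z}\Delta_i^{-2}\ge H_{\rm root}/2$, some $i\ne z$ has $\Delta_i^2\,\mathbb E_\lambda N_{i,1}\le2T/H_{\rm root}$. Comparing $\lambda$ with $\alpha^i$ gives the first bound.

For the second, take $i$ of largest cost and choose $z\ne i$. Some $j$ has $\Delta_{i,j}^2\,\mathbb E_{\alpha^i}N_{i,j}\le T/h_i$. Compare $\alpha^i$ with $\beta^{i,j}$. ∎

**Proof of Theorem 5.** Choose $z\in\{1,2\}$ with the smaller cost, so that $\sum_{i\ne z}h_i\ge H/2$. Some leaf $(i,j)$ with $i\ne z$ then has $\Delta_{i,j}^2\,\mathbb E_\lambda N_{i,j}\le2T/H$. Put
$$n=\Big\lfloor\frac{4T}{H\Delta_{i,j}^2}\Big\rfloor,\qquad E=\{N_{i,j}\le n\}.$$
By Markov's inequality, $\mathbb P_\lambda(E)\ge1/2$.

Let $\mathbb Q$ follow $\lambda$ for the first $n$ sweeps and $\alpha^i$ afterwards. For a one-pass algorithm, $E$ says that $(i,j)$ takes no part in sweep $n+1$. This is decided before that sweep, so $\mathbb Q(E)=\mathbb P_\lambda(E)\ge1/2$.

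On $E$, the discrepancy with each of $\alpha^i$ and $\beta^{i,j}$ is at most
$$4n\Delta_i^2+4n\Delta_{i,j}^2\le32T/H.$$
One of $E\cap\{\hat i_T\ne i\}$ and $E\cap\{\hat i_T=i\}$ has $\mathbb Q$-probability at least $1/4$. The first is an error under $\alpha^i$, and the second is an error under $\beta^{i,j}$. Apply Lemma 12. ∎

### D.2 Proof of Theorem 6

If $\Psi_p\le H_{\rm root}$, the first bound of Lemma 13 proves the theorem. So assume $\Psi_p>H_{\rm root}$, which gives $\Psi_p\ge H^{(p)}/2$. If $\Psi_p\le4h_{(1)}$, the second bound of Lemma 13 proves the theorem. So also assume $\Psi_p>4h_{(1)}$.

Let $k_1,\dots,k_{p+1}$ attain $\Psi_p$. The last assumption implies $k_q>4k_{q+1}$ for all $q\le p$. Put $\kappa_q=k_q$ for $q\le p$, and $\kappa_{p+1}=2$. Then
$$\kappa_{q+1}\le\min\{k_q/2,\ 2k_{q+1}\}.$$
Define
$$d_k=\sqrt{L/h_{(k)}},\qquad D_q=d_{k_q},\qquad\tau_q=\frac{2T}{k_qL}\qquad(q\le p),$$
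and set $D_{p+1}=D_p$. Note that $D_1\ge\dots\ge D_{p+1}$.

**Step 1: the changing environment.** At any time, each subtree has one *low leaf* and a *depth*. The low leaf has mean equal to minus the depth, and the other leaves have mean 0. Initially the low leaf is leaf 1. Subtrees in $\mathcal C_1=\{1,\dots,k_1\}$ have depth $D_1$, and each subtree $i>k_1$ has depth $d_i$.

During pass $q$ we build a set $\mathcal C_{q+1}\subseteq\mathcal C_q$, starting from the empty set. We inspect the run whenever the algorithm has chosen the active set for a sweep. We also inspect it at the end of the pass, when all leaves count as inactive. Unused passes are treated as empty.

At each inspection, repeat the following for as long as it is possible and $|\mathcal C_{q+1}|<\kappa_{q+1}$:

> Take the first subtree in $\mathcal C_q\setminus\mathcal C_{q+1}$ that has an inactive leaf sampled at most $\tau_q$ times since the start of the run. Make the first such leaf its low leaf, set its depth to $D_{q+1}$, and add it to $\mathcal C_{q+1}$.

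We call this *moving* the subtree. Let $\mathbb Q$ be the resulting law.

By the end of the pass, $|\mathcal C_{q+1}|=\kappa_{q+1}$. Otherwise more than $k_q/2$ subtrees would have more than $\tau_q$ samples at every leaf, which exceeds the budget.

**Step 2: a fixed instance on which the output is wrong.** The set $\mathcal C_{p+1}$ has two members. Let $i^*$ be the first one different from $\hat i_T$. Let $\mu$ be the final array of means, with the low leaf of $i^*$ reset to 0. Then $i^*$ is the unique optimal subtree of $\mu$.

We check that $\mu\in\mathcal P(\nu)$. In a suboptimal subtree, every gap equals the depth. In $i^*$, every gap equals the smallest depth, $D_p$. Assign ranks to the subtrees of $\mu$ as follows:

* the members of $\mathcal C_p$ get ranks $1,\dots,k_p$;
* for $q<p$, the members of $\mathcal C_q\setminus\mathcal C_{q+1}$ get ranks $k_{q+1}+1,\dots,k_q$;
* each subtree $i>k_1$ gets rank $i$.

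The subtree of rank $k$ has all gaps at least $d_k$, so its cost is at most $h_{(k)}$. Match it with the subtree of $\nu$ that has the $k$-th largest cost. That subtree has root gap at most $d_k$, because $h_i\le L\Delta_i^{-2}$ for every $i$. This is the required matching.

**Step 3: the discrepancy.** A subtree that is never moved contributes nothing. Neither do the samples taken from a subtree after its last move. This includes $i^*$, whose low leaf is never sampled after its move in pass $p$.

For the remaining samples, both means are nonpositive, so $(m_t-\mu_{A_t})^2\le m_t^2+\mu_{A_t}^2$. Consider a subtree moved in pass $q$.

* Its new low leaf was active in every earlier sweep of this pass, since otherwise the move would have happened sooner. So at most $\tau_q$ sweeps of the pass preceded the move. After the move, the low leaf is inactive until the pass ends. The subtree therefore contributes at most $\tau_qD_q^2$ to $\sum m_t^2$ in this pass.
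* If this is its last move, the new low leaf has been sampled at most $\tau_q$ times in total. All earlier samples of the subtree therefore contribute at most $\tau_qD_{q+1}^2\le\tau_qD_q^2$ to $\sum\mu_{A_t}^2$.

Summing over all moves gives, on every run,
$$\sum_t(m_t-\mu_{A_t})^2\le\sum_{q=1}^p2\kappa_{q+1}\tau_qD_q^2\le\sum_{q=1}^p\frac{8T\,k_{q+1}}{k_qh_{(k_q)}}\le\frac{8pT}{\Psi_p}.$$

**Step 4: fixing the instance.** The instance $\mu$ depends on the run, but only the $\kappa_2$ subtrees in $\mathcal C_2$ ever change. Each is described by one of the $N$ leaves and a depth in $\{0,D_2,\dots,D_{p+1}\}$. Since $p+1\le4^p\le K\le N$, there are at most $N^{2\kappa_2}$ possible values of $\mu$.

Some value $\nu'$ therefore occurs with $\mathbb Q$-probability at least $N^{-2\kappa_2}$. On that event the output is wrong for $\nu'$, and the discrepancy with $\nu'$ is at most $8pT/\Psi_p$. Moreover,
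$$\kappa_2\le2k_2\le\frac{2k_1h_{(k_1)}}{\Psi_p}\le\frac{2H}{\Psi_p}.$$
Lemma 12 now gives
$$\mathbb P_{\nu'}(\text{error})\ge N^{-4\kappa_2}e^{-8pT/\Psi_p}\ge\exp\Big(-8\,\frac{pT+H\log N}{\Psi_p}\Big).$$
Since $\Psi_p\ge H^{(p)}/2$, the theorem follows. ∎
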